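\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\Eh}{\hat{\mathbb E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\pf}[1]{\bigskip\noindent\textsc{Proof of #1.}}
\newcommand{\QED}{\hfill$Q.E.D.$}

\begin{document}

\title{Granular Instrumental Variables without an Eigenvalue Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hahn, He, Liao and Zhou (2026) prove that a feasible granular instrumental variables estimator is asymptotically normal with a fixed number of entities. They require the eigenvalue gap $\delta$ of the latent factors and the relevance $\rho$ of the instruments to be bounded away from zero. We show that their normal approximation, standard errors and $J$-test remain valid whenever $T^{1/2}\delta\rho\to\infty$, and that no weaker condition on $\delta$ and $\rho$ suffices. We then drop all restrictions on $\delta$ and $\rho$, along with knowledge of the number of factors. A closed-form estimator attains an explicit rate, which we match with a lower bound at every economy in a Gaussian class. With strong instruments the worst-case rate is $T^{-1/4}$. We also construct confidence intervals that are valid at all factor strengths. Their length has the optimal order in over-identified Gaussian economies with strong instruments.
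\end{abstract}

\section{Introduction}

Prices and quantities are set together, so an elasticity can be estimated only from variation that moves one side of the market. When a few entities are large, their own shocks provide such variation. These shocks must first be separated from latent aggregate shocks. The separation is hardest when entities differ only slightly in their exposure to an aggregate shock. That shock then leaves little trace in the cross section, although it can still contaminate the instrument.

Gabaix and Koijen (2024) introduced granular instrumental variables (GIVs) to exploit the shocks to large entities. Hahn, He, Liao and Zhou (2026), henceforth HHLZ, developed a feasible version for unknown factor loadings and a fixed number of entities $n$. Their instruments are the smallest principal components of the cross-sectionally demeaned data. Their main result, Theorem~1, states that the resulting GMM estimator is asymptotically normal as the number of periods $T$ grows, and that its variance can be estimated consistently.\footnote{Numbered assumptions and results of HHLZ refer to the June 2026 version. We know Schesch (2026) and Ramachandran, Nagasawa and Renault (2026) only from their description in the December 2026 revision of HHLZ.}

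Other recent work relaxes different parts of the model. Banafti and Lee (2022) and Ramachandran (2026) let $n$ diverge. The latter allows weak and nearly weak instruments, but keeps the factors strong. Schesch (2026) shows that undetectable factors can bias GIV estimates when $n$ is large, and proposes grouping the entities. For fixed $n$, Qian (2023) allows heterogeneous coefficients when there are no factors with unknown loadings, and Ramachandran, Nagasawa and Renault (2026) allow heterogeneous idiosyncratic variances.

The theorem of HHLZ rests on three requirements. The eigenvalue gap $\delta$ that separates factors from noise is bounded away from zero. So is the relevance $\rho$ of the instruments. The number of factors is known, or is estimated by a criterion whose consistency again uses the gap. We are not aware of fixed-$n$ results on what can be learned about the elasticities without the gap. This paper gives three.

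First, we find the range in which the HHLZ procedure works. Their conclusions hold under the single condition $T^{1/2}\delta\rho\to\infty$, with no change to their two-step algorithm (Theorem~\ref{thm1} and Lemma~\ref{lem2}). For every pair of sequences $(\delta,\rho)$ that violates the condition, there are Gaussian economies in which asymptotic normality fails (Theorem~\ref{thm2}).

Second, we remove all three requirements and find the optimal rate of estimation. Our estimator keeps every principal component and discounts each according to its eigenvalue. It attains an explicit rate $\nu$ that depends on the economy (Theorem~\ref{thm3}). The rate is $T^{-1/2}$ under the HHLZ assumptions and is never slower than $T^{-1/4}/\rho$. It cannot be improved near any economy in a broad Gaussian class, even if the number of factors is known (Theorem~\ref{thm4}).

Third, we give confidence intervals that need neither the gap nor the number of factors (Theorem~\ref{thm5}). Given a lower bound on relevance, they have length of order $T^{-1/2}$ whenever the HHLZ assumptions hold. Without such a bound, length of order $T^{-1/4}$ is attainable and, in over-identified economies, unavoidable (Theorem~\ref{thm6}).

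Several ideas come from earlier work. Normal limits at slower rates, obtained by rescaling moments and parameters, follow Antoine and Renault (2009). Cox (2024) studies weak identification of the parameters of low-dimensional factor models, where loadings of order $T^{-1/4}$ also mark the critical scale. Zhu (2019) gives lower bounds for large panel regressions with weak factors, and Armstrong, Weidner and Zeleneev (2023) give bias-aware intervals for them. \'Cevid, B\"uhlmann and Meinshausen (2020) shrink principal directions to remove confounding in high-dimensional regression. Our lower bounds use the two-point method, as in Donoho and Liu (1991), Low (1997) and Cai and Low (2015).

Section~2 explains the two thresholds in a small example. Section~3 treats estimation in the general model. Section~4 gives the lower bounds and confidence intervals, and Section~5 concludes. All proofs are in the Appendix.

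\textit{Notation.} Throughout, $\tau\equiv T^{-1/2}$. The constant $K$ may change between uses and does not depend on $T$. We write $\Eh[f]\equiv T^{-1}\sum_{t\le T}f_t$ and $\Eb[f]\equiv T^{-1}\sum_{t\le T}\mathbb E[f_t]$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $e_j$ is the $j$th coordinate vector, and $H^+$ is the Moore--Penrose inverse. A symmetric matrix is \emph{well conditioned} if its eigenvalues lie in $[K^{-1},K]$. We abbreviate ``with probability approaching one'' by wpa1 and set $a/0\equiv\infty$ for $a>0$. The number $n$ is fixed, but parameters and distributions may depend on $T$. Our results therefore hold uniformly over any class on which the assumptions hold uniformly.

\section{A Simplified Framework with One Weak Factor}

This section is heuristic. Take three entities and subtract the cross-sectional mean from their demands. The price drops out, and what remains can be written as a vector in $\mathbb R^2$,
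\[
x_t=\delta^{1/2}\ell\,\eta_t+\tilde u_t .
\]
Here $\ell$ is an unknown unit vector, $\eta_t$ is a factor with unit variance, and $\tilde u_t$ has identity covariance. The valid instrument is the component of $x_t$ orthogonal to $\ell$. Let $\rho$ be its covariance with the endogenous regressor.

The sample covariance of $x_t$ locates $\ell$ up to an angle of order $\min\{1,\tau/\delta\}$. This error has two effects. The first is on the first stage. The estimated instrument picks up the idiosyncratic shock $\ell^\top\tilde u_t$, which moves the regressor through the market shares. The first-stage covariance thus changes by an amount of order $\tau/\delta$. It is stable only if $\tau/\delta$ is small relative to $\rho$, that is, if $T^{1/2}\delta\rho$ is large.

The second effect is on exogeneity. The estimated instrument picks up part of $\delta^{1/2}\eta_t$, which may be correlated with the structural error. The moment condition is then violated by an amount of order
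\[
\delta^{1/2}\min\{1,\tau/\delta\}=\min\{\delta^{1/2},(T\delta)^{-1/2}\}.
\]
A very weak factor is harmless, and a strong one can be removed. The worst case is $\delta=T^{-1/2}$, where the violation has order $T^{-1/4}$.

\section{Weak Factors in the General Model}

We use the model of HHLZ,
\begin{equation}\label{model}
y_t=\phi p_t\mathbf 1_n+\lambda\eta_t+u_t,\qquad p_t=\psi y_{S,t}+\varepsilon_t,\qquad y_{S,t}\equiv S_t^\top y_t .
\end{equation}
The researcher observes demands $y_t\in\mathbb R^n$, the price $p_t$, and nonnegative shares $S_t$ that sum to one. The factors $\eta_t$ and loadings $\lambda$ are unobserved. The parameter of interest is $\theta=(\theta_1,\theta_2)^\top\equiv(\phi,\psi)^\top$.

Let $m\equiv n-1$, and let the $n\times m$ matrix $Q$ have orthonormal columns orthogonal to $\mathbf 1_n$. Put $x_t\equiv Q^\top y_t$, $y_{e,t}\equiv n^{-1}\mathbf 1_n^\top y_t$ and $z_t\equiv(x_t^\top,y_{e,t},p_t,y_{S,t})^\top$. The two estimating equations are $Y_{j,t}=\theta_jX_{j,t}+w_{j,t}$, where
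\[
(Y_{1,t},X_{1,t})\equiv(y_{e,t},p_t),\qquad (Y_{2,t},X_{2,t})\equiv(p_t,y_{S,t}).
\]
Their errors are $w_{1,t}=n^{-1}\mathbf 1_n^\top(\lambda\eta_t+u_t)$ and $w_{2,t}=\varepsilon_t$, and $w_t\equiv(w_{1,t},w_{2,t})^\top$.

\subsection{Identification}

\begin{assumption}\label{as1}
(i) $\mathbb E[u_t]=0$ and $\Var(u_t)=\sigma_{u,t}^2I_n$; (ii) every row of $\operatorname{Cov}((\eta_t^\top,\varepsilon_t)^\top,u_t)$ is proportional to $\mathbf 1_n^\top$; (iii) $\Eb[\eta\eta^\top]$ is nonsingular and $k\equiv n-\operatorname{rank}((\mathbf 1_n,\lambda))\ge1$.
\end{assumption}

\begin{assumption}\label{as2}
(i) $\phi$ and $\psi$ lie in a compact interval $\Theta$; (ii) $\Eb[\|z\|^2]\le K$ and $\Eh[zz^\top]-\Eb[zz^\top]=O_p(\tau)$.
\end{assumption}

Assumption~\ref{as1} is Assumption~1 of HHLZ, and $k$ is the number of GIVs. Assumption~\ref{as2} follows from their Assumptions 2(i, ii, iv) and 3, because $z_t$ is linear in $u_t$, $\eta_t$, $\varepsilon_t$, $S_t^\top u_t$ and $\eta_t\otimes S_t$. Neither assumption restricts the strength of the factors or of the instruments. Define
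\[
\Sigma\equiv\Eb[xx^\top],\qquad c_j\equiv\Eb[xw_j],\qquad d_j\equiv\Eb[xX_j],\qquad C\equiv(c_1,c_2).
\]
A hat on any of these denotes the sample analogue. Let $\sigma^2\equiv T^{-1}\sum_t\sigma_{u,t}^2$ and $H\equiv\Sigma-\sigma^2I_m$.

\begin{lemma}\label{lem1}
Under Assumption~\ref{as1}, $H$ is positive semidefinite with a $k$-dimensional kernel, and
\begin{equation}\label{cs}
c_j\in\col(H),\qquad c_j^\top H^+c_j\le\Eb[w_j^2],\qquad j=1,2.
\end{equation}
Moreover,
\begin{equation}\label{link}
d_1=\psi d_2+c_2,\qquad \hat d_1=\psi\hat d_2+\hat c_2 .
\end{equation}
\end{lemma}

Let the columns of $A$ be an orthonormal basis of $\ker H$, and let $P\equiv AA^\top$. The first part of \eqref{cs} is the finding of HHLZ that $A^\top x_t$ is a valid instrument. The second part adds that a direction with little factor variance is nearly valid. We measure the gap and the relevance by
\[
\delta\equiv\min\{1,\text{ smallest positive eigenvalue of }H\},\qquad \rho_j\equiv\|Pd_j\|,\qquad\rho\equiv\min\{\rho_1,\rho_2\},
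\]
with $\delta\equiv1$ if $H=0$. By Lemma~\ref{lem1}, $Pd_1=\psi Pd_2$. HHLZ impose $\delta\ge K^{-1}$ in their Assumption 2(iii) and $\rho\ge K^{-1}$ in their Assumption 4(iii).

\subsection{Estimation and inference with a vanishing gap}

In this subsection $k$ is fixed and known. Let $\hat\mu_1\le\dots\le\hat\mu_m$ be the eigenvalues of $\hat\Sigma$. Let $\hat A$ be an orthonormal basis of the eigenspace of the $k$ smallest. Write $\hat c_j(\vartheta)\equiv\Eh[x(Y_j-\vartheta X_j)]$. The HHLZ estimator $\hat\theta$ minimizes
\[
T\,\bar g(\vartheta)^\top\hat W^{-1}\bar g(\vartheta),\qquad
\bar g(\vartheta)\equiv\begin{pmatrix}\hat A^\top\hat c_1(\vartheta_1)\\ \hat A^\top\hat c_2(\vartheta_2)\end{pmatrix},
\]
over $\vartheta\in\mathbb R^2$, and $J$ is the minimum value. Here $\hat W=(I_2\otimes Q\hat A)^\top W_{0,T}(I_2\otimes Q\hat A)$ for a chosen symmetric matrix $W_{0,T}$. The variance estimator $\hat V$ below has the same form. All statistics are then invariant to rotations of $\hat A$, so we take $A^\top\hat A$ symmetric and positive semidefinite.

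Put $B\equiv H^+C$ and
\[
\xi_t\equiv(w_t-B^\top x_t)\otimes A^\top x_t,\qquad V\equiv\Var(T^{1/2}\Eh[\xi]),\qquad L\equiv(I_2+B^\top B)^{-1/2}.
\]
The matrix $V$ is the matrix $V(A)$ of HHLZ. The term $B^\top x_t$ reflects estimation of the instruments and can diverge as $\delta\to0$. We therefore normalize $2k\times2k$ matrices by $M^\circ\equiv(L\otimes I_k)M(L\otimes I_k)$.

\begin{assumption}\label{as3}
(i) $V^\circ$ is well conditioned and $V^{-1/2}T^{1/2}\Eh[\xi]\to_dN(0,I_{2k})$; (ii) $\hat W^\circ=W^\circ+o_p(1)$ for a nonrandom $W$ with $W^\circ$ well conditioned; (iii) an estimator $\hat V$ satisfies $\hat V^\circ=V^\circ+o_p(1)$.
\end{assumption}

When $\delta\ge K^{-1}$, the matrix $L$ is well conditioned. Assumption~\ref{as3} then follows from Assumption 4(i, ii, iv) of HHLZ, because their central limit theorem and the tightness in Assumption~\ref{as2} force their variance matrix to be bounded.

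Part (i) places no restriction on factor strength. Let $A_\perp$ be an orthonormal basis of $\col(H)$. Then $w_t-B^\top x_t=G^\top(w_t^\top,x_t^\top A_\perp)^\top$ for a matrix $G$ with $G^\top G=L^{-2}$. So part (i) holds whenever $(w_t^\top,x_t^\top A_\perp)^\top\otimes A^\top x_t$ obeys a central limit theorem with well conditioned variance.

Let $D\equiv\diag(A^\top d_1,A^\top d_2)$ and $\Gamma(D,W)\equiv(D^\top W^{-1}D)^{-1}D^\top W^{-1}$. Put $\Xi\equiv\Gamma(D,W)V\Gamma(D,W)^\top$. Define $\hat D$ and $\hat\Xi$ in the same way from $\hat A$, $\hat d_j$, $\hat W$ and $\hat V$.

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{as1}, \ref{as2} and \ref{as3}(i, ii) hold and that
\begin{equation}\label{threshold}
T^{1/2}\delta\rho\to\infty .
\end{equation}
Then
\begin{equation}\label{normal}
\Xi^{-1/2}T^{1/2}(\hat\theta-\theta)\to_dN(0,I_2).
\end{equation}
If Assumption \ref{as3}(iii) also holds, then $\Xi^{-1/2}\hat\Xi\,\Xi^{-1/2}\to_pI_2$, and $J\to_d\chi^2(2k-2)$ when $\hat W=\hat V$.
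\end{theorem}

Theorems 1 and 2 of HHLZ are the case $\delta,\rho\ge K^{-1}$. Theorem~\ref{thm1} allows several factors whose strengths vanish at different rates. The eigenvalues of $\Xi$ may then have different orders, but $t$-tests and joint Wald tests keep their nominal asymptotic size.

It remains to verify Assumption~\ref{as3}(iii). The HHLZ variance estimator divides by the estimated gap and uses residuals from a slowly converging first step. The next lemma shows that it needs nothing beyond \eqref{threshold}. The reason is a cancellation that comes from \eqref{link}. Let $\Omega\equiv\Var(T^{1/2}\Eh[z\otimes x])$.

\begin{lemma}\label{lem2}
Suppose that Assumptions \ref{as1} and \ref{as2} and condition \eqref{threshold} hold, that $\|\Omega\|\le K$, and that $\hat\Omega=\Omega+o_p(1)$. Then the two-step estimator $\hat V$ of HHLZ, stated in Appendix~A, satisfies Assumption~\ref{as3}(iii).
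\end{lemma}

To see that \eqref{threshold} is sharp, take $n=3$ and i.i.d.\ shocks $(\eta_{1,t},\eta_{2,t},u_t^\top,\varepsilon_t)^\top\sim N(0,I_6)$. Set
\begin{equation}\label{example}
\phi=0,\quad\psi=1,\quad\lambda=(\mathbf 1_3,\delta^{1/2}Qe_2),\quad S_t=\tfrac13\mathbf 1_3+Qs,\quad s=\tfrac14(\sin\beta,\cos\beta)^\top,
\end{equation}
where $\beta=\arcsin(4\rho)$.

\begin{theorem}\label{thm2}
Let $\delta\in(0,1]$ and $\rho\in(0,1/8]$ be any sequences for which \eqref{threshold} fails. The economies \eqref{example} have gap $\delta$ and relevance $\rho$. They satisfy Assumptions \ref{as1}, \ref{as2} and \ref{as3}(i, ii) with $\hat W=I_2$. They do not satisfy \eqref{normal}.
\end{theorem}

\subsection{Estimation with an unknown number of GIVs and no gap}

We now assume only Assumptions \ref{as1} and \ref{as2}, with $\Theta$ known. The projection $P$ cannot be estimated consistently without a gap. We replace it by the smooth weight
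\[
R\equiv(I_m+H/\tau)^{-1},\qquad \hat R\equiv(I_m+\hat H/\tau)^{-1},\qquad\hat H\equiv\hat\Sigma-\hat\mu_1I_m .
\]
The matrix $R$ gives weight one to valid instruments and little weight to factors much stronger than $\tau$. For $q=1,2$, let
\[
\tilde\theta_j^{(q)}\in\arg\min_{\vartheta\in\Theta}\hat c_j(\vartheta)^\top\hat R^{\,q}\,\hat c_j(\vartheta).
\]
Each is a linear IV estimator truncated to $\Theta$. Put
\[
\hat b_j\equiv\tau^{1/2}/\|\hat R^{1/2}\hat d_j\|,\qquad
\hat M_j\equiv1+\max_{\vartheta\in\Theta}\big(\Eh[(Y_j-\vartheta X_j)^2]\big)^{1/2}.
\]
Our estimator $\tilde\theta_j$ is the point of the interval $\tilde\theta_j^{(1)}\pm\hat M_j\hat b_j$ closest to $\tilde\theta_j^{(2)}$. Its rate is described by
\begin{equation}\label{rate}
\omega_j\equiv\tau+\|Rc_j\|,\qquad a_j\equiv\frac{\omega_j}{\|Rd_j\|},\qquad b_j\equiv\frac{\tau^{1/2}}{\|R^{1/2}d_j\|},\qquad\nu_j\equiv\min\{1,a_j,b_j\}.
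\end{equation}

\begin{theorem}\label{thm3}
Under Assumptions \ref{as1} and \ref{as2}, $\tilde\theta_j-\theta_j=O_p(\nu_j)$ for $j=1,2$. Moreover,
\begin{equation}\label{simple}
\nu_j\le\omega_j/\rho_j\qquad\text{and}\qquad\omega_j\le K\min\{T^{-1/4},(T\delta)^{-1/2}\}.
\end{equation}
\end{theorem}

The numerator $\omega_j$ is sampling error plus the confounding that survives the weighting. The bound $b_j$ comes from \eqref{cs}: a candidate elasticity can be ruled out if its residual covaries with some direction more than the factor variance in that direction allows. This information is available even when $\rho=0$. For example, if $d_j$ is a unit eigenvector of $H$ with eigenvalue $\mu\to0$, then $b_j=(\tau+\mu)^{1/2}\to0$.

\begin{remark}
Under \eqref{threshold}, $\|Rc_j\|$ has the order of $\tau\|H^+c_j\|$, and $\|Rd_j\|/\rho_j\to1$. Also $a_j^2/b_j^2\le K\{\tau/\delta+\tau^2/(\delta\rho_j)^2\}\to0$. So $\nu_j$ has the order of $\tau(1+\|H^+c_j\|)/\rho_j$. By \eqref{Xi} below, this is also the order of the standard error in Theorem~\ref{thm1}. The two estimators thus have the same rate wherever Theorem~\ref{thm1} applies.
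\end{remark}

\section{Extensions and Discussion}

\subsection{Optimality of the rate}

Write $f_t\equiv Q^\top\lambda\eta_t$ and $w_t^c\equiv(n^{-1}\mathbf 1_n^\top\lambda\eta_t,\varepsilon_t)^\top$ for the aggregate parts of $x_t$ and $w_t$. For $K_0\ge1$, let $\mathcal G(K_0)$ be the class of economies that satisfy \eqref{model}, Assumption~\ref{as1} and the following conditions.
\begin{itemize}
\item[(a)] Shares are constant and nonrandom. Shocks are i.i.d.\ centered Gaussian, and $u_t$ is independent of $(\eta_t,\varepsilon_t)$.
\item[(b)] $\sigma^2$, $|\phi|$, $|\psi|$ and $\|\Var((f_t^\top,w_t^{c\top})^\top)\|$ are at most $K_0$.
\item[(c)] $\sigma^2$, $|\psi|$, $|1-\phi\psi|$ and the eigenvalues of $\Var(w_t^c\mid f_t)$ are at least $K_0^{-1}$.
\end{itemize}
The class does not bound $\delta$ or $\rho$ from below. Every sequence in it satisfies Assumption~\ref{as2} if $\Theta\supset[-K_0,K_0]$. Let $\nu\equiv\max\{\nu_1,\nu_2\}$. We write $\TV$ for the total variation distance between the laws of two observed samples of length $T$. A star marks quantities that belong to an economy $\mathcal P^*$.

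\begin{theorem}\label{thm4}
For each $\gamma\in(0,1)$ there is a constant $K_\gamma$, depending only on $(n,K_0,\gamma)$, with the following property. For every $T$ and every $\mathcal P\in\mathcal G(K_0)$, there is $\mathcal P^*\in\mathcal G(2K_0)$ with the same shares, $\sigma^2$ and $k$, such that
\[
\TV(\mathcal P,\mathcal P^*)\le\gamma,\qquad|\rho^*-\rho|\le\gamma,\qquad\|\theta^*-\theta\|\ge K_\gamma^{-1}\max\{\nu,\nu^*\}.
\]
Hence, under at least one of the two economies, any estimator has error at least $\max\{\nu,\nu^*\}/(2K_\gamma)$ with probability at least $(1-\gamma)/2$.
\end{theorem}

Theorems \ref{thm3} and \ref{thm4} show that $\nu$ is the optimal rate for $\theta$ economy by economy. An estimator that improves on it along one sequence must fail to do so along a second sequence that the data can barely distinguish from the first.

\begin{remark}
In \eqref{example}, take $\rho=1/8$ and $\delta\in[\tau,1]$, and set $\operatorname{Cov}(\eta_{2,t},\varepsilon_t)=1/2$. Then $c_2=\delta^{1/2}e_2/2$ and $\|d_2\|\le1/2$, so $\nu\ge(T\delta)^{-1/2}/2$. Now take $\delta=\tau$ and $\gamma=1/16$. Together with \eqref{simple}, this shows that the minimax rate over economies with $\rho\ge1/16$ is exactly $T^{-1/4}$, even with three entities and $k$ known.
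\end{remark}

\subsection{Confidence intervals without a gap}

Let $\Delta\equiv\Eh[xz^\top]-\Eb[xz^\top]$, and let $\hat q\ge0$ be a statistic with
\begin{equation}\label{quantile}
\hat q=O_p(1),\qquad\liminf_{T\to\infty}\Pr(\|\Delta\|\le\hat q\tau)\ge1-\alpha .
\end{equation}
Appendix~A gives one choice. Put $\hat U\equiv1+2\hat q$. The researcher states a lower bound $\kappa\ge0$ on relevance, which may depend on $T$ and may be zero. Let $\mathcal I_j(\kappa)$ be the intersection of $\Theta$ with the two intervals
\begin{align}
&\tilde\theta_j^{(1)}\pm\hat U^{1/2}\hat M_j\hat b_j,\label{ci1}\\
&\tilde\theta_j^{(2)}\pm\kappa^{-1}\Big\{\hat U\,\|\hat R\,\hat c_j(\tilde\theta_j^{(2)})\|+\hat q\tau\big(1+|\tilde\theta_j^{(2)}|\big)\Big\}.\label{ci2}
\end{align}
The second interval is $\mathbb R$ when $\kappa=0$. Its width is driven by the weighted over-identification residual, which reveals how much confounding remains.

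\begin{theorem}\label{thm5}
Suppose that Assumptions \ref{as1} and \ref{as2} and condition \eqref{quantile} hold, and that $\rho\ge\kappa$. Then
\[
\liminf_{T\to\infty}\Pr\big(\theta_1\in\mathcal I_1(\kappa),\ \theta_2\in\mathcal I_2(\kappa)\big)\ge1-\alpha,
\]
and the length of $\mathcal I_j(\kappa)$ is $O_p(\min\{1,b_j,\omega_j/\kappa\})$.
\end{theorem}

With strong instruments the length is $O_p(\min\{T^{-1/4},\omega_j/\kappa\})$. For fixed $\kappa>0$, the same interval is valid at every factor strength and has length $O_p(T^{-1/2})$ under the HHLZ assumptions.

\subsection{The cost of robustness}

The dependence on $\kappa$ cannot be improved. Let $\omega\equiv\max\{\omega_1,\omega_2\}$.

\begin{theorem}\label{thm6}
For each $\gamma\in(0,1)$ there is $K_\gamma\ge K_0$, depending only on $(n,K_0,\gamma)$, with the following property. Let $\kappa\in[0,K_\gamma^{-1}]$, and let $\mathcal P\in\mathcal G(K_0)$ have $k\ge2$ and $\rho\ge K_0^{-1}$. For every $T$ there is $\mathcal P^*\in\mathcal G(2K_0)$ with
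\[
\rho^*\ge\kappa,\qquad\TV(\mathcal P,\mathcal P^*)\le\gamma,\qquad\|\theta^*-\theta\|\ge K_\gamma^{-1}\min\{T^{-1/4},\omega/\kappa\}.
\]
Consider any confidence set for $\theta$ with coverage at least $1-\alpha$ at all economies in $\mathcal G(2K_0)$ whose relevance is at least $\kappa$. Under $\mathcal P$, its diameter is at least $K_\gamma^{-1}\min\{T^{-1/4},\omega/\kappa\}$ with probability at least $1-2\alpha-\gamma$.
\end{theorem}

The bound applies even when all factors in $\mathcal P$ are strong, because the data cannot exclude further weak ones. It follows that selecting the number of factors and then using a Wald region does not control size.

\begin{corollary}\label{cor1}
Let $n\ge3$ and $\gamma\in(0,1)$. There is a sequence of Gaussian economies, with $\rho$ bounded away from zero, along which the two-step Wald region of HHLZ with the number of factors chosen by their BIC has limiting coverage at most $2\gamma$.
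\end{corollary}

When $k$ is fixed and known, robustness has no asymptotic cost under the HHLZ assumptions. We use a switching rule in the manner of Andrews and Cheng (2012). Let $\hat\delta\equiv\min\{1,\hat\mu_{k+1}-\hat\mu_1\}$, with $\hat\delta\equiv1$ if $k=m$, and define
\[
\hat F\equiv T^{1/2}\hat\delta\min_j\|\hat A^\top\hat d_j\|.
\]
Report $\mathcal I_j(0)$ if $\hat F<\log T$, the two-step Wald interval if $\hat F\ge2\log T$, and their union otherwise.

\begin{corollary}\label{cor2}
Suppose that Assumptions \ref{as1}, \ref{as2} and \ref{as3}(i) and condition \eqref{quantile} hold, that $\|\Omega\|\le K$, and that $\hat\Omega=\Omega+o_p(1)$. The reported set has limiting coverage at least $1-\alpha$ for all sequences $\delta$ and $\rho$. It equals the Wald interval of HHLZ wpa1 if $T^{1/2}\delta\rho/\log T\to\infty$.
\end{corollary}

\section{Conclusion}

Standard GIV inference with a fixed number of entities is governed by the product $T^{1/2}\delta\rho$. It is valid when this product diverges and can fail otherwise. Outside that range the elasticities can still be estimated at the rate $\nu$, and valid intervals remain available.

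We have kept the assumption of equal idiosyncratic variances. Our lower bounds concern the vector $\theta$ in Gaussian economies with constant shares. Further assumptions, such as non-Gaussian independent shocks or exogenous variation in shares, may permit faster rates. Our optimality statements are about rates. The intervals of Theorem~\ref{thm5} are conservative in their constants, and we have not studied their finite-sample performance.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K., and X. Cheng (2012): ``Estimation and inference with weak, semi-strong, and strong identification,'' \emph{Econometrica}, 80, 2153--2211.
\item Antoine, B., and E. Renault (2009): ``Efficient GMM with nearly-weak instruments,'' \emph{Econometrics Journal}, 12, S135--S171.
\item Armstrong, T. B., M. Weidner, and A. Zeleneev (2023): ``Robust estimation and inference in panels with interactive fixed effects,'' arXiv:2210.06639.
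\item Banafti, S., and T.-H. Lee (2022): ``Inferential theory for granular instrumental variables in high dimensions,'' arXiv:2201.06605.
\item Cai, T. T., and M. G. Low (2015): ``A framework for estimation of convex functions,'' \emph{Statistica Sinica}, 25, 423--456.
\item \'Cevid, D., P. B\"uhlmann, and N. Meinshausen (2020): ``Spectral deconfounding via perturbed sparse linear models,'' \emph{Journal of Machine Learning Research}, 21(232), 1--41.
\item Cox, G. F. (2024): ``Weak identification in low-dimensional factor models with one or two factors,'' arXiv:2211.00329.
\item Davis, C., and W. M. Kahan (1970): ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM Journal on Numerical Analysis}, 7, 1--46.
\item Donoho, D. L., and R. C. Liu (1991): ``Geometrizing rates of convergence, II,'' \emph{Annals of Statistics}, 19, 633--667.
\item Gabaix, X., and R. S. J. Koijen (2024): ``Granular instrumental variables,'' \emph{Journal of Political Economy}, 132, 2274--2303.
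\item Hahn, J., N. He, Z. Liao, and W. Zhou (2026): ``Granular instrumental variables: Estimation and inference,'' arXiv:2606.14057, June 2026, revised December 2026.
\item Low, M. G. (1997): ``On nonparametric confidence intervals,'' \emph{Annals of Statistics}, 25, 2547--2554.
\item Qian, E. (2023): ``Heterogeneity-robust granular instruments,'' arXiv:2304.01273.
\item Ramachandran, G. G. (2026): ``Inference with granular instruments in large panels,'' arXiv:2607.02095.
\item Ramachandran, Nagasawa, and Renault (2026): Working paper, as cited in the revision of Hahn et al.\ (2026).
\item Schesch (2026): Working paper, as cited in the revision of Hahn et al.\ (2026).
\item Zhu, Y. (2019): ``How well can we learn large factor models without assuming strong factors?'' arXiv:1910.10382.
\end{list}}

\appendix

\section{Implementation Details}

The two-step procedure in Algorithm~1 of HHLZ is as follows in our notation.

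\medskip\noindent\textbf{Step 1.} Compute the preliminary estimator $\hat\theta^0$ with $\hat W=I_{2k}$, and the residuals $\hat w_{j,t}\equiv Y_{j,t}-\hat\theta_j^0X_{j,t}$.

\noindent\textbf{Step 2.} Let $\hat H^-$ equal zero on $\col(\hat A)$ and the inverse of $\hat H$ on its orthogonal complement. Put $\hat B\equiv\hat H^-\Eh[x\hat w^\top]$.

\noindent\textbf{Step 3.} Let $\hat Z$ be the coefficient matrix in $\hat w_t-\hat B^\top x_t=\hat Z^\top z_t$. Let $\hat\Omega$ be the sample covariance of $z_t\otimes x_t$, or a HAC version. Put $\hat V\equiv(\hat Z\otimes\hat A)^\top\hat\Omega(\hat Z\otimes\hat A)$.

\noindent\textbf{Step 4.} Compute $\hat\theta$, $\hat\Xi$ and $J$ with $\hat W=\hat V$.

\medskip For \eqref{quantile}, suppose that $\Omega$ is bounded and $\hat\Omega$ is consistent. Then one may take $\hat q^2=(1+\operatorname{tr}\hat\Omega)/\alpha$. Indeed $\mathbb E\|\Delta\|^2\le\tau^2\operatorname{tr}\Omega$, and Markov's inequality applies.

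\section{Proofs of the Main Results}

The proofs use Lemmas \ref{lem3}--\ref{lem5} of Appendix~C. Under Assumption~\ref{as2}, the quantities $\Sigma$, $C$, $d_j$ and $\Eb[w_j^2]$ are bounded, and their sample analogues differ from them by $O_p(\tau)$. By Weyl's inequality, $\|\hat H-H\|\le2\|\hat\Sigma-\Sigma\|=O_p(\tau)$. For every vector $v$,
\begin{equation}\label{Rfacts}
\|Pv\|\le\|Rv\|\le\|R^{1/2}v\|\le\|v\|,\qquad\|HR\|\le\tau,\qquad R/\tau=(H+\tau I_m)^{-1}.
\end{equation}

\pf{Lemma \ref{lem1}} We have $x_t=f_t+Q^\top u_t$ with $f_t=Q^\top\lambda\eta_t$. Because $Q^\top\mathbf 1_n=0$, Assumption~\ref{as1}(i, ii) makes $Q^\top u_t$ orthogonal to $\eta_t$, $\varepsilon_t$ and $\mathbf 1_n^\top u_t$. Hence $H=\Eb[ff^\top]$ and $c_j=\Eb[fw_j]$. The rank of $H$ is that of $Q^\top\lambda$, which is $m-k$. By the Cauchy--Schwarz inequality, $(v^\top c_j)^2\le v^\top Hv\,\Eb[w_j^2]$ for every $v$. Taking $v\in\ker H$, and then $v=H^+c_j$, gives \eqref{cs}. Multiplying the supply equation by $x_t$ and averaging gives \eqref{link}.\QED

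\pf{Theorem \ref{thm1}} Since $\rho\le K$, condition \eqref{threshold} gives $\tau/\delta\to0$, so Lemma~\ref{lem3} applies. Put $g_j\equiv\hat A^\top\hat c_j$, $g\equiv(g_1^\top,g_2^\top)^\top$, $\pi_j\equiv A^\top d_j$ and $\hat\pi_j\equiv\hat A^\top\hat d_j$. By \eqref{cs}, $\|L^{-1}\|\le K\delta^{-1/2}$. Lemma~\ref{lem3} and \eqref{link} then give
\begin{equation}\label{basic}
g=O_p(\tau\delta^{-1/2}),\qquad\hat\pi_j-\pi_j=O_p(\tau/\delta)=o_p(\rho_j),\qquad\hat\pi_1=\psi\hat\pi_2+g_2 .
\end{equation}

Let $\Psi\equiv\diag(\psi,1)$ and $N\equiv\rho_2L\Psi$. The matrix $N$ is invertible because $\rho_1=|\psi|\rho_2>0$. We have $D=\Psi\otimes\pi_2$ and $\hat D=\Psi\otimes\hat\pi_2+(e_1e_1^\top)\otimes g_2$. Therefore
\begin{align*}
D_0&\equiv(L\otimes I_k)DN^{-1}=I_2\otimes\frac{\pi_2}{\rho_2},\\
\hat D_0&\equiv(L\otimes I_k)\hat DN^{-1}=I_2\otimes\frac{\hat\pi_2}{\rho_2}+(Le_1e_1^\top L^{-1})\otimes\frac{g_2}{\psi\rho_2}.
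\end{align*}
The last term is $O_p(\tau/(\delta\rho_1))=o_p(1)$. So $\hat D_0=D_0+o_p(1)$, and $D_0$ has orthonormal columns.

By linearity, $\hat\theta-\theta=\Gamma(\hat D,\hat W)g$. Direct substitution shows that
\[
N\Gamma(\hat D,\hat W)=\Gamma(\hat D_0,\hat W^\circ)(L\otimes I_k),
\]
and likewise without hats. Put $\Gamma_0\equiv\Gamma(D_0,W^\circ)$. Lemma~\ref{lem3} and Assumption~\ref{as3}(ii) yield
\begin{equation}\label{linear}
T^{1/2}N(\hat\theta-\theta)=\Gamma_0(L\otimes I_k)T^{1/2}\Eh[\xi]+o_p(1).
\end{equation}
The matrix $\Gamma_0$ is bounded and $\Gamma_0D_0=I_2$. Hence
\begin{equation}\label{Xi}
N\Xi N^\top=\Gamma_0V^\circ\Gamma_0^\top\quad\text{is well conditioned,}
\end{equation}
and so $\Xi^{-1/2}N^{-1}$ is bounded. Multiplying \eqref{linear} by this matrix gives
\[
\Xi^{-1/2}T^{1/2}(\hat\theta-\theta)=\big[\Xi^{-1/2}\Gamma(D,W)V^{1/2}\big]\,V^{-1/2}T^{1/2}\Eh[\xi]+o_p(1).
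\]
The matrix in brackets is nonrandom and has orthonormal rows. Passing to subsequences along which it converges proves \eqref{normal}.

Under Assumption~\ref{as3}(iii),
\[
N\hat\Xi N^\top=\Gamma(\hat D_0,\hat W^\circ)\hat V^\circ\Gamma(\hat D_0,\hat W^\circ)^\top=N\Xi N^\top+o_p(1).
\]
Multiplying by $\Xi^{-1/2}N^{-1}$ and its transpose gives the second claim. If $\hat W=\hat V$, then
\[
J=\big\|(I_{2k}-\hat\Pi)(\hat V^\circ)^{-1/2}(L\otimes I_k)T^{1/2}g\big\|^2,
\]
where $\hat\Pi$ projects on $\col((\hat V^\circ)^{-1/2}\hat D_0)$. This projection differs by $o_p(1)$ from a nonrandom projection of rank two. The vector to which $I_{2k}-\hat\Pi$ is applied converges to $N(0,I_{2k})$. The third claim follows.\QED

\pf{Lemma \ref{lem2}} We keep the notation above. Display \eqref{basic} did not use Assumption~\ref{as3}.

\textit{Step 1: The preliminary estimator.} Let $h\equiv\hat\theta^0-\theta$, so that $h_j=\hat\pi_j^\top g_j/\|\hat\pi_j\|^2$. By \eqref{basic},
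\begin{equation}\label{h1}
h=O_p(\tau\delta^{-1/2}/\rho)=o_p(\delta^{1/2}).
\end{equation}
For nonzero vectors $v$ and $v'$, we have $\big\|v/\|v\|^2-v'/\|v'\|^2\big\|=\|v-v'\|/(\|v\|\|v'\|)$. Apply this to $v=\hat\pi_1/\psi=\hat\pi_2+g_2/\psi$ and $v'=\hat\pi_2$. It gives
\[
h^\top\Psi=\frac{\hat\pi_2^\top\hat A^\top\hat C}{\|\hat\pi_2\|^2}+O_p\Big(\frac{\tau^2}{\delta\rho_1\rho_2}\Big).
\]
The remainder is $o_p(\tau/\rho_2)$. Since $\hat A^\top\hat CL=O_p(\tau)$ by Lemma~\ref{lem3}, we obtain
\begin{equation}\label{h2}
h^\top\Psi L=O_p(\tau/\rho_2)=o_p(\delta).
\end{equation}

\textit{Step 2: The correction term.} Weyl's inequality gives $\|\hat H^-\|=O_p(1/\delta)$. Also
\[
\hat H^-H=I_m-\hat A\hat A^\top-\hat H^-(\hat H-H)=I_m-P+o_p(1).
\]
We have $C=HB$, $PB=0$, $\|BL\|\le1$ and $\hat H^-(\hat C-C)=o_p(1)$. It follows that $\hat H^-\hat CL=BL+o_p(1)$, and hence that $\hat H^-\hat c_2=O_p(\delta^{-1/2})$. By \eqref{link},
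\[
\Eh[x\hat w^\top]=\hat C-\hat d_2h^\top\Psi-h_1\hat c_2e_1^\top .
\]
Multiply by $\hat H^-$ on the left and $L$ on the right. The second term is $o_p(1)$ by \eqref{h2}, and the third is $o_p(1)$ by \eqref{h1}. Thus $\hat BL=BL+o_p(1)$.

\textit{Step 3: The variance.} Let $Z$ be the coefficient matrix in $w_t-B^\top x_t=Z^\top z_t$. Then $ZL$ is bounded, and Steps 1 and 2 give $\hat ZL=ZL+o_p(1)$. Therefore
\[
\hat V^\circ=(\hat ZL\otimes\hat A)^\top\hat\Omega(\hat ZL\otimes\hat A)=(ZL\otimes A)^\top\Omega(ZL\otimes A)+o_p(1)=V^\circ+o_p(1).
\]
\QED

\pf{Theorem \ref{thm2}} In \eqref{example}, the variables $x_t$, $w_{1,t}$ and $w_{2,t}$ are independent, with variances $\Sigma=\diag(1,1+\delta)$, $4/3$ and $1$. Also $y_{S,t}=s^\top x_t+w_{1,t}$. Thus $k=1$, $A=e_1$, $C=0$ and $d_1=d_2=\Sigma s$. The gap is $\delta$ and the relevance is $\rho$. Further, $L=I_2$, $V=\diag(4/3,1)$ and $\Xi=V/\rho^2$. The assumptions hold by the Lyapunov central limit theorem.

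Pass to a subsequence along which $T^{1/2}\delta\rho$ is bounded, and suppose that \eqref{normal} holds. Given all $(x_t,w_{1,t})$, the variable $T^{1/2}\rho(\hat\theta_2-\theta_2)$ is $N(0,\hat\mu_1\rho^2/\hat\pi_2^2)$. Convergence of characteristic functions gives $\mathbb E\exp(-a\hat\mu_1\rho^2/\hat\pi_2^2)\to e^{-a}$ for every $a\ge0$. Since $\hat\mu_1\to_p1$, this implies $|\hat\pi_2|/\rho\to_p1$.

Given all $x_t$, we have $\hat\pi_2\sim N(\hat\mu_1\hat A^\top s,\,4\hat\mu_1/(3T))$. Its density is at most $(T/\hat\mu_1)^{1/2}$. So $|\hat\pi_2|/\rho\to_p1$ forces $T^{1/2}\rho\to\infty$, and then
\begin{equation}\label{angle}
|\hat A^\top s|/\rho\to_p1 .
\end{equation}

Let $O$ be a rotation of $\mathbb R^2$ by the angle $\beta$. The Kullback--Leibler divergence of the law of $(Ox_t)_{t\le T}$ from that of $(x_t)_{t\le T}$ is at most $KT\delta^2\beta^2\le KT\delta^2\rho^2$, which is bounded. An event with probability $p$ under the second law therefore has probability at most $K/\log(1/p)$ under the first. So \eqref{angle} also holds for the rotated sample, whose eigenvector is $O\hat A$.

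Choose $\chi$ with $4\hat A^\top s=\sin\chi$ and $4(O\hat A)^\top s=\sin(\chi+\beta)$. We have shown that $|\sin\chi|/\sin\beta$ and $|\sin(\chi+\beta)|/\sin\beta$ both converge in probability to one. However,
\[
\frac{\sin(\chi+\beta)}{\sin\beta}=\frac{\sin\chi}{\sin\beta}\cos\beta+\cos\chi,\qquad|\cos\chi|=\cos\beta+o_p(1).
\]
The absolute value of this ratio is thus within $o_p(1)$ of the set $\{0,2\cos\beta\}$. Since $\beta\le\pi/6$, we have $2\cos\beta\ge\sqrt3$. This is a contradiction.\QED

\pf{Theorem \ref{thm3}} We drop the index $j$. The first part of \eqref{simple} follows from \eqref{Rfacts}. By \eqref{cs}, $\|Rc\|\le K\max_\mu\tau\mu^{1/2}/(\tau+\mu)$, where $\mu$ ranges over the eigenvalues of $H$. Each ratio is at most $\min\{\tau^{1/2},\tau\delta^{-1/2}\}$. This proves the second part.

The unconstrained minimizer of the $q$th criterion is $\theta+\hat d^\top\hat R^q\hat c/\hat d^\top\hat R^q\hat d$ when $\hat d\ne0$. Truncation to $\Theta$ cannot move it away from $\theta$. Hence
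\begin{equation}\label{err}
\|\hat R^{q/2}\hat d\|\,|\tilde\theta^{(q)}-\theta|\le\|\hat R^{q/2}\hat c\|.
\end{equation}
Let $U\equiv1+\|\hat H-H\|/\tau=O_p(1)$ and $\hat G\equiv\tau^{-1/2}\|\hat R^{1/2}\hat c\|$. By \eqref{cs}, $c^\top Rc/\tau\le\Eb[w^2]$. Lemma~\ref{lem4} therefore gives
\begin{equation}\label{num}
\|\hat R\hat c\|=O_p(\omega),\qquad\hat G\le U^{1/2}\big\{(\Eb[w^2])^{1/2}+o_p(1)\big\},
\end{equation}
as well as $\|\hat R^{q/2}\hat d\|\ge U^{-q/2}(\|R^{q/2}d\|-O_p(\tau))$. If $a\to0$, then $\tau=o(\|Rd\|)$, and so $\tilde\theta^{(2)}-\theta=O_p(a)$. If $b\to0$, then $\tau=o(\|R^{1/2}d\|)$, and so $\hat b=O_p(b)$. Note also that $\hat M=O_p(1)$ and
\begin{equation}\label{M}
\hat M\ge1+(\Eb[w^2])^{1/2}-o_p(1).
\end{equation}

It suffices to show that every subsequence has a further subsequence along which $\tilde\theta-\theta=O_p(\nu)$. The estimator lies in $\Theta$, so we may assume $\nu\to0$. We may also assume that one of two cases holds.

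\textit{Case 1: $b=O(a)$.} Then $b=O(\nu)$. By \eqref{err}, $|\tilde\theta-\theta|\le\hat b(\hat M+\hat G)=O_p(b)$.

\textit{Case 2: $a=o(b)$.} Then $\nu=a$ for large $T$. By \eqref{Rfacts}, $\|Rc\|/\tau^{1/2}\le a/b\to0$. The identity in Lemma~\ref{lem4} gives
\[
|c^\top(\hat R-R)c|/\tau\le U^2\|Rc\|^2/\tau=o_p(1).
\]
Hence $\hat G\le(\Eb[w^2])^{1/2}+o_p(1)$, which is at most $\hat M$ wpa1. By \eqref{err}, the interval $\tilde\theta^{(1)}\pm\hat M\hat b$ then contains $\theta$. Projecting on it does not increase the distance to $\theta$. So $|\tilde\theta-\theta|\le|\tilde\theta^{(2)}-\theta|=O_p(a)$ wpa1.\QED

\pf{Theorem \ref{thm4}} The constant $K_1$ depends only on $(n,K_0)$ and is taken large enough. We take $\zeta\in(0,1)$ small, depending only on $(n,K_0,\gamma)$, and construct $P^*$ and $h$ for Lemma~\ref{lem5}.

\textit{Step 1: Preliminaries.} We have $1/b_j=\|(H+\tau I_m)^{-1/2}d_j\|$. By \eqref{cs}, \eqref{link} and $K_0^{-1}\le|\psi|\le K_0$, the ratio of $1+1/b_1$ to $1+1/b_2$ is bounded above and away from zero. Hence $\nu\le K_1\min\{1,b_1,b_2\}$ with $K_1\ge2$. Any $h$ with
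\begin{equation}\label{size}
\max_j|h_j|=\zeta\nu/K_1
\end{equation}
therefore satisfies the last condition of Lemma~\ref{lem5}.

Choose $i$ with $\nu_i=\nu$. If $\rho_2=0$, take $P^*=P$ and any $h$ that satisfies \eqref{size}. Then $HP^*=0$ and $P^*(c_j-h_jd_j)=0$, and we go to Step~3. Otherwise put
\[
v_0\equiv Pd_2/\rho_2,\qquad\ell\equiv R^2c_i/\|Rc_i\|,
\]
with $\ell\equiv0$ if $c_i=0$. Then $\ell\in\col(H)$, and by \eqref{Rfacts},
\begin{equation}\label{ell}
\|\ell\|\le1,\quad\|H\ell\|\le\tau,\quad\ell^\top c_i=\|Rc_i\|,\quad|\ell^\top v|\le\|Rv\|\ \text{ for all }v.
\end{equation}
Also $|v_0^\top d_j|=\rho_j>0$. Vectors in $\ker H$ orthogonal to $v_0$ are orthogonal to $c_1$, $c_2$, $d_1$ and $d_2$.

\textit{Step 2: Tilting the relevant instrument.} For $s\in[0,\zeta]$, let $v(s)\equiv v_0+s\ell$ and
\[
h_j(s)\equiv\frac{s\,(\ell^\top c_j+\tau\,1\{j=i\})}{v(s)^\top d_j}.
\]
If the factor in parentheses is zero, set $h_j(s)\equiv0$ for all $s$. The function $\max_j|h_j(s)|$ is continuous with values in $[0,\infty]$, and it vanishes at $s=0$. By \eqref{ell},
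\[
|h_i(\zeta)|\ge\frac{\zeta\omega_i}{\rho_i+\zeta\|Rd_i\|}\ge\frac{\zeta a_i}2\ge\frac{\zeta\nu}2 .
\]
So there is $s\in(0,\zeta]$ at which $h\equiv h(s)$ satisfies \eqref{size}. Put $v\equiv v(s)$ and
\[
P^*\equiv P-v_0v_0^\top+vv^\top/\|v\|^2 .
\]
This is an orthogonal projection of rank $k$, and $\|P^*-P\|\le\zeta$. We have $\|v\|\ge1$, $\|Hv\|\le\zeta\tau$ and $v^\top(c_j-h_jd_j)=-s\tau\,1\{j=i\}$. The remaining conditions of Lemma~\ref{lem5} follow.

\textit{Step 3: The second economy.} Lemma~\ref{lem5} gives $\mathcal P^*$ with the same $k$ and with $\|\theta^*-\theta\|\ge\zeta\nu/K_1$. Both $\TV(\mathcal P,\mathcal P^*)$ and $|\rho^*-\rho|$ are at most a constant times $\zeta$, hence at most $\gamma$ for small $\zeta$.

It remains to bound $\nu^*$. Apply Lemma~\ref{lem4} to $H$ and $H^*$, for which $U\le4$. This gives $\omega_j^*\le5\omega_j+4|h_j|\|Rd_j\|$. If $a_j\le1$, then $\|Rd_j\|\ge\tau$. For small $\zeta$ it follows that $\|R^*d_j^*\|\ge\|Rd_j\|/8$, and so $a_j^*\le40a_j+32|h_j|$. If $b_j\le1$, then $\|R^{1/2}d_j\|\ge\tau$, and in the same way $b_j^*\le4b_j$. Thus $\nu^*\le72\nu$, and we may take $K_\gamma=72K_1/\zeta$.

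For the last claim, the open balls of radius $\|\theta^*-\theta\|/2$ around $\theta$ and $\theta^*$ are disjoint. The probabilities that an estimator falls in the correct ball therefore sum to at most $1+\gamma$.\QED

\pf{Theorem \ref{thm5}} We work on the event $\|\Delta\|\le\hat q\tau$, where $U\le\hat U$, and drop the index $j$. By \eqref{num} and \eqref{M}, $\hat G\le\hat U^{1/2}\hat M$ outside an event of vanishing probability. So \eqref{ci1} contains $\theta$ by \eqref{err}.

For any $\vartheta$, let $c(\vartheta)\equiv\Eb[x(Y-\vartheta X)]=c-(\vartheta-\theta)d$. Since $Pc=0$, we obtain from \eqref{Rfacts} and Lemma~\ref{lem4} that
\[
\kappa|\vartheta-\theta|\le\|Pc(\vartheta)\|\le\|Rc(\vartheta)\|\le\hat U\|\hat R\hat c(\vartheta)\|+\hat q\tau(1+|\vartheta|).
\]
Taking $\vartheta=\tilde\theta^{(2)}$ shows that \eqref{ci2} contains $\theta$. The same event serves both equations, which proves joint coverage.

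The length is bounded by that of $\Theta$. Along subsequences with $b\to0$, the interval \eqref{ci1} has length $O_p(b)$. Finally, $\|\hat R\hat c(\tilde\theta^{(2)})\|\le\|\hat R\hat c\|=O_p(\omega)$, so \eqref{ci2} has length $O_p(\omega/\kappa)$.\QED

\pf{Theorem \ref{thm6}} Choose $i$ with $\omega_i=\omega$, and define $v_0$ and $\ell$ as in the proof of Theorem~\ref{thm4}. Since $k\ge2$, there is a unit vector $v_1\in\ker H$ orthogonal to $v_0$. For a constant $K_2\ge2K_0$ and $\zeta\in(0,1)$, put
\[
\varrho\equiv K_2\max\{\kappa,\omega\tau^{-1/2}\},\qquad v\equiv v_1+\zeta\ell+\frac{\varrho-\zeta\ell^\top d_2}{\rho_2}\,v_0,\qquad P^*\equiv\frac{vv^\top}{\|v\|^2}.
\]
Then $v^\top c_j=\zeta\ell^\top c_j$, $v^\top d_2=\varrho$ and $v^\top d_1=\psi\varrho+\zeta\ell^\top c_2$. Because $|\ell^\top c_2|\le\omega\le\varrho/K_2$,
\[
\varrho/(2K_0)\le|v^\top d_j|\le2K_0\varrho,\qquad j=1,2.
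\]
Also $1\le\|v\|\le2+K_0(\varrho+\|d_2\|)$ and $b_j\ge\tau^{1/2}/\|d_j\|$. So there is $K_1\ge K_0$, depending only on $(n,K_0)$ and at least as large as in Lemma~\ref{lem5}, such that
\[
\|P^*d_j\|\ge\min\{1,\varrho\}/K_1,\qquad\min\{1,b_j\}\ge\tau^{1/2}/K_1 .
\]

Set $K_2\equiv2K_0K_1$ and $h_j\equiv\zeta(\ell^\top c_j+\tau\,1\{j=i\})/(v^\top d_j)$. By \eqref{ell},
\[
|h_j|\le\frac{2K_0\zeta\omega}{\varrho}\le\zeta\min\{1,b_j\},\qquad
|h_i|\ge\frac{\zeta\omega}{2K_0\varrho}=\frac{\zeta}{2K_0K_2}\min\{\omega/\kappa,\tau^{1/2}\}.
\]
Moreover, $\|Hv\|\le\zeta\tau$ and $|v^\top(c_j-h_jd_j)|\le\zeta\tau$. For small $\zeta$, Lemma~\ref{lem5} gives $\mathcal P^*$ with $\theta^*=\theta+h$ and $\TV(\mathcal P,\mathcal P^*)\le\gamma$.

Since $\omega\ge\tau$, we have $\min\{1,\varrho\}\ge\tau$. If $\zeta\le1/(2K_1^2)$ and $\kappa\le1/(2K_1)$, then
\[
\rho_j^*\ge\frac{\min\{1,\varrho\}}{K_1}-K_1\zeta\tau\ge\frac{\min\{1,\varrho\}}{2K_1}\ge\kappa .
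\]
This proves the first claim. Under $\mathcal P$, the confidence set contains $\theta$ with probability at least $1-\alpha$, and it contains $\theta^*$ with probability at least $1-\alpha-\gamma$. The second claim follows.\QED

\pf{Corollary \ref{cor1}} Fix an economy $\mathcal P$ that does not depend on $T$ and meets the conditions of Theorem~\ref{thm6} for some $K_0$. One may take $\phi=0$, $\psi=1$, $\lambda=\mathbf 1_n$, independent standard normal shocks and unequal shares. Theorem~3 of HHLZ states that, under their Assumptions 1--3, the BIC selects $\operatorname{rank}((\mathbf 1_n,\lambda))$ wpa1. These assumptions hold at $\mathcal P$.

By Theorem~\ref{thm1} and Lemma~\ref{lem2}, there is a constant $M$ such that, for large $T$, the Wald region lies within $M\tau$ of $\theta$ with $\mathcal P$-probability at least $1-\gamma$. Apply Theorem~\ref{thm6} with a fixed $\kappa\in(0,K_\gamma^{-1}]$ such that $K_\gamma\kappa M<1$. Since $\omega\ge\tau$, we have $\|\theta^*-\theta\|>M\tau$ for large $T$. The region then covers $\theta^*$ with probability at most $\gamma$ under $\mathcal P$, and at most $2\gamma$ under $\mathcal P^*$.\QED

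\pf{Corollary \ref{cor2}} Let $F\equiv T^{1/2}\delta\rho$. Weyl's inequality gives $\hat\delta=\delta+O_p(\tau)$. Along subsequences with $T^{1/2}\delta$ bounded, $F$ and $\hat F$ are both $O_p(1)$. Along subsequences with $T^{1/2}\delta\to\infty$, Lemma~\ref{lem3} gives $\|\hat A^\top\hat d_j\|=\rho_j+O_p(\tau/\delta)$. In both cases $\hat F=F+O_p(1)$.

Pass to a subsequence along which $F/\log T$ has a limit in $[0,\infty]$. If the limit exceeds one, then \eqref{threshold} holds and the reported set contains the Wald interval wpa1. That interval is valid by Theorem~\ref{thm1} and Lemma~\ref{lem2}. Otherwise the reported set contains $\mathcal I_j(0)$ wpa1, which is valid by Theorem~\ref{thm5}. If the limit is infinite, then $\hat F\ge2\log T$ wpa1.\QED

\section{Auxiliary Lemmas}

The first bound in the next lemma is of Davis and Kahan (1970) type. The expansion that follows it has a remainder that is small in every direction after normalization by $L$.

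\begin{lemma}\label{lem3}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and that $\tau/\delta\to0$. Then $\hat A-A=O_p(\tau/\delta)$, $\hat A^\top\hat CL=O_p(\tau)$, and
\[
(L\otimes I_k)\operatorname{vec}(\hat A^\top\hat C)=(L\otimes I_k)\Eh[\xi]+O_p(\tau^2/\delta).
\]
\end{lemma}

\pf{Lemma \ref{lem3}} We have $(\hat\Sigma-\sigma^2I_m)\hat A=\hat A\hat\Lambda$ for a symmetric matrix $\hat\Lambda$, which is $O_p(\tau)$ by Weyl's inequality. Hence
\[
(I_m-P)\hat A=H^+H\hat A=H^+\{\hat A\hat\Lambda-(\hat\Sigma-\Sigma)\hat A\}=O_p(\tau/\delta).
\]
Our choice of rotation gives $A^\top\hat A=(I_k-\hat A^\top(I_m-P)\hat A)^{1/2}$. So $\|\hat A-A\|\le2\|(I_m-P)\hat A\|$, which proves the first claim.

Put $E\equiv\hat C-(\hat\Sigma-\sigma^2I_m)B$. Since $C=HB$, we have $E=(\hat C-C)-(\hat\Sigma-\Sigma)B$. As $\|L\|\le1$ and $\|BL\|\le1$, it follows that $EL=O_p(\tau)$. The eigenvector equation and $A^\top B=0$ give the exact identity
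\[
\hat A^\top\hat CL=A^\top EL+(\hat A-A)^\top EL+\hat\Lambda(\hat A-A)^\top BL .
\]
The first term is $O_p(\tau)$ and the other two are $O_p(\tau^2/\delta)$. Finally, $\operatorname{vec}(A^\top E)=\Eh[\xi]$.\QED

\begin{lemma}\label{lem4}
Let $H$ and $\tilde H$ be positive semidefinite. Put $R\equiv(I_m+H/\tau)^{-1}$, $\tilde R\equiv(I_m+\tilde H/\tau)^{-1}$ and $U\equiv1+\|\tilde H-H\|/\tau$. Then $\tilde R-R=-\tilde R(\tilde H-H)R/\tau$. For $q=1,2$ and every $v$,
\[
U^{-q/2}\|R^{q/2}v\|\le\|\tilde R^{q/2}v\|\le U^{q/2}\|R^{q/2}v\|.
\]
\end{lemma}

\pf{Lemma \ref{lem4}} The identity is $\tilde R-R=\tilde R(R^{-1}-\tilde R^{-1})R$. With $\|\tilde R\|\le1$, it gives $\|\tilde Rv\|\le U\|Rv\|$. Next, $R^{-1}\preceq\tilde R^{-1}+(U-1)I_m\preceq U\tilde R^{-1}$, so $\tilde R\preceq UR$. Exchanging $H$ and $\tilde H$ gives the lower bounds.\QED

\begin{lemma}\label{lem5}
There are $\zeta_0\in(0,1)$ and $K_1$, depending only on $(n,K_0)$, with the following property. Let $\mathcal P\in\mathcal G(K_0)$ and $\zeta\in(0,\zeta_0]$. Suppose that a nonzero orthogonal projection $P^*$ and a vector $h\in\mathbb R^2$ satisfy, for $j=1,2$,
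\[
\|HP^*\|\le\zeta\tau,\qquad\|P^*(c_j-h_jd_j)\|\le\zeta\tau,\qquad|h_j|\le\zeta\min\{1,b_j\}.
\]
Then there is $\mathcal P^*\in\mathcal G(2K_0)$ with the same shares and $\sigma^2$, with $\theta^*=\theta+h$ and $\ker H^*=\col(P^*)$, such that $\TV(\mathcal P,\mathcal P^*)\le K_1\zeta$ and
\[
\|H^*-H\|\le3\zeta\tau,\qquad\|c_j^*-(c_j-h_jd_j)\|\le\zeta\tau,\qquad\|d_j^*-d_j\|\le K_1\zeta\tau .
\]
\end{lemma}

\pf{Lemma \ref{lem5}} All implicit constants depend only on $(n,K_0)$.

\textit{Step 1: Residuals at the new parameter.} Let $w^h_{j,t}\equiv Y_{j,t}-(\theta_j+h_j)X_{j,t}$ and $\Phi\equiv\Var(w_t^c)$. Under $\mathcal P$,
\[
\operatorname{Cov}(x_t,w_t^h)=C_h\equiv(c_1-h_1d_1,\,c_2-h_2d_2),\qquad\Var(w_t^h)=\Phi_h+n^{-1}\sigma^2e_1e_1^\top,
\]
where the second equation defines $\Phi_h$. The observables have bounded variances, so $\Phi_h=\Phi+O(\zeta)$ and $C_h=C+O(\zeta)$.

Put $H_1\equiv H+\zeta\tau I_m\succeq\zeta(H+\tau I_m)$. Then $\|H_1^{-1/2}d_j\||h_j|\le\zeta^{1/2}$. Also $C^\top H_1^{-1}C\preceq C^\top H^+C$, which is bounded. Since $\Var(w_t^c\mid f_t)=\Phi-C^\top H^+C$, we obtain for small $\zeta_0$ that
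\begin{equation}\label{slack}
\Phi_h-C_h^\top H_1^{-1}C_h\succeq\big(K_0^{-1}-O(\zeta^{1/2})\big)I_2\succeq(2K_0)^{-1}I_2 .
\end{equation}

\textit{Step 2: The new economy.} By \eqref{slack}, there is a centered Gaussian pair $(f^1_t,w_t^{c*})$ with variances $H_1$ and $\Phi_h$ and covariance $C_h$. Draw such pairs independently over $t$ and independently of $u_t$. Put $f_t^*\equiv(I_m-P^*)f_t^1$. Define $\mathcal P^*$ by \eqref{model} with parameter $\theta+h$ and
\[
\lambda^*\eta_t^*=Qf_t^*+w_{1,t}^{c*}\mathbf 1_n,\qquad\varepsilon_t^*=w_{2,t}^{c*},
\]
where $\eta_t^*$ is normalized to have identity covariance. Then
\[
H^*=(I_m-P^*)H_1(I_m-P^*),\qquad C^*=(I_m-P^*)C_h .
\]
This gives the kernel of $H^*$, the bound on $c_j^*$, and $\|H^*-H\|\le2\|HP^*\|+\zeta\tau\le3\zeta\tau$. Since $f_t^*$ is a function of $f_t^1$, \eqref{slack} gives $\Var(w_t^{c*}\mid f_t^*)\succeq(2K_0)^{-1}I_2$. The other quantities in the definition of the class change by $O(\zeta)$. So $\mathcal P^*\in\mathcal G(2K_0)$.

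\textit{Step 3: Distance between the economies.} We have $y_{S,t}=y_{e,t}+S^\top Qx_t$ and $|1-\phi^*\psi^*|\ge(2K_0)^{-1}$. Hence $(y_t,p_t)\mapsto(x_t,w_t^h)$ is a linear bijection with bounded inverse. It is the same map under both economies. The covariance matrices of $(x_t,w_t^h)$ under $\mathcal P^*$ and $\mathcal P$ differ only by $H^*-H$ and $C^*-C_h$, both $O(\zeta\tau)$. Because $X_{j,t}$ is a bounded linear function of $(x_t,w_t^h)$, the bound on $d_j^*$ follows.

Under $\mathcal P^*$, this covariance matrix is at least $\diag(\sigma^2I_m,\Var(w_t^{c*}\mid f_t^*))\succeq(2K_0)^{-1}I_{m+2}$. The eigenvalues $\lambda_l$ of one covariance matrix relative to the other are therefore $1+O(\zeta\tau)$. The Kullback--Leibler divergence between the two samples is
\[
\frac T2\sum_l(\lambda_l-1-\log\lambda_l)=O(T\zeta^2\tau^2)=O(\zeta^2).
\]
Pinsker's inequality gives $\TV(\mathcal P,\mathcal P^*)\le K_1\zeta$.\QED

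\end{document}
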